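# Space dilation along curved ravines: quasi-polynomial algorithms for nonconvex penalty functions

Claude

*Autonomous unpublished manuscript*

We study the penalty function of a nonsmooth, nonconvex constrained problem. A recursive use of space dilation is shown to follow curved ravines at a cost that is quasi-polynomial in the dimension $n$ and in the logarithms of the penalty coefficient and the inverse accuracy.

For an arbitrary Lipschitz function, a randomized algorithm using only function values achieves a decrease of order $\delta\varepsilon$ whenever some analytic vector field, bounded by one on the complex $\delta$-ball, descends at a rate above $\varepsilon$. Goldstein's descent step corresponds to constant fields.

For programs that are convex in unknown $C^3$ coordinates, with a known feasible point and fixed bounds on the data, a deterministic algorithm finds an $\varepsilon$-feasible, globally $\varepsilon$-optimal point from $(n\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}$ values and subgradients. No polynomial bound is possible for this class. When $\log_2(1/\varepsilon)=n^a$ with fixed $a>2$, its oracle complexity is $n^{\Theta(\log n)}$, even with randomization.

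## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)\le 0, \tag{1}$$

with locally Lipschitz functions $f,F$ on $\mathbb R^n$, and its penalty function

$$P(x)=f(x)+c\,F(x)_+,\qquad F(x)_+=\max\{F(x),0\}.$$

For large $c$ the graph of $P$ can have a narrow ravine. Space dilation widens a straight ravine by a linear change of variables, and on convex problems the ellipsoid method pays only for $\log c$. Without convexity the ravine may bend, and no linear change of variables straightens it. We ask what the bend costs. We consider two settings.

**Arbitrary Lipschitz functions.** Let $\mathcal A(x,\delta)$ be the set of holomorphic maps $V$ from $\{z\in\mathbb C^n:|z-x|<\delta\}$ to $\mathbb C^n$ that satisfy $|V|\le1$ and are real at real points. Define

$$\mu(x,\delta)=\sup_{V\in\mathcal A(x,\delta)}\ \inf\{-\langle g,V(y)\rangle:\ y\in\mathbb R^n,\ |y-x|<\delta,\ g\in\partial P(y)\}. \tag{2}$$

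Constant fields show that $\mu(x,\delta)$ is at least the distance from $0$ to the Goldstein subdifferential $\partial P(x,\delta)$. Thus $\mu(x,\delta)\le\varepsilon$ implies Goldstein stationarity. It is a strictly stronger condition, and it remains informative on curved equality constraints as $c\to\infty$ (Section 4).

If $P$ is $L$-Lipschitz and $P(x^0)-\inf P\le\Delta$, Theorem 3 finds such a point, with high probability, from

$$\big(1+\Delta/(\delta\varepsilon)\big)\,(np)^{O(\log p)},\qquad p=\lceil\log_2(200L/\varepsilon)\rceil,$$

function values, up to a logarithmic factor.

**Programs that are convex in unknown coordinates.** Suppose that $x^0$ is feasible and that $\{f\le f(x^0)\}$ lies within distance $R$ of $x^0$. Let $f$ and $F$ be $L_0$-Lipschitz on the ball $X=\{|x-x^0|<2R\}$. Suppose there is a map $\eta:X\times X\to\mathbb R^n$ such that

$$H(y)-H(x)\ge\langle g,\eta(y,x)\rangle\qquad (H\in\{f,F\},\ x,y\in X,\ g\in\partial H(x)), \tag{3}$$

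$$\eta(y,y)=0,\qquad \eta'_x(y,y)=-I,\qquad \eta'_x(y,\cdot)\text{ is }M\text{-Lipschitz}, \tag{4}$$

where $M\ge1/R$ and $\eta'_x$ is the derivative in the second argument. Condition (3) is Hanson's invexity [11]. The algorithm knows $L_0,R,M$, but it has no access to $\eta$.

If $f$ and $F$ are convex functions of $\Psi(x)$ for a $C^3$ diffeomorphism $\Psi$ of $\mathbb R^n$, then (3) and (4) hold, for some $M$, with

$$\eta(y,x)=\Psi'(x)^{-1}(\Psi(y)-\Psi(x)). \tag{5}$$

They also hold for geodesically convex functions on a Hadamard manifold written in a global smooth chart, with $\eta(y,x)=\exp_x^{-1}(y)$.

Theorem 4 solves such programs globally with $M^2R^2(np)^{O(\log p)}$ evaluations, where $p$ is logarithmic in $c$, $MR$ and $L_0R/\varepsilon$. Theorem 5 shows that an exponent of order $\log p$ cannot be avoided, even if $\Psi$ is close to the identity.

**Earlier work.** Pham [16] combined an exact penalty function, Goldstein subdifferentials [8] and space dilation, and proved convergence for convex problems. Polak, Mayne and Wardi [17] proved asymptotic results for nonconvex problems.

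Goldstein stationary points can be found with $\tilde O(\Delta L^2/(\delta\varepsilon^3))$ values and gradients [21], or with $\tilde O(n\Delta L/(\delta\varepsilon^2))$ [4]. For weakly convex functions the bound is $\tilde O(n\Delta/(\delta\varepsilon))$ [4]. Grimmer and Jia [9] treat inequality constraints. The unconstrained methods reach $\mu\le\varepsilon$ when run with radius of order $\delta\varepsilon/L$, which makes each of these bounds polynomial in $L/\varepsilon$. For fixed $n$, our cost per step grows more slowly than any power of $L/\varepsilon$. Deterministic methods need exponentially many evaluations already for one Goldstein step [12].

For nonsmooth problems with hidden convexity, the bounds in [6], [7] ask less smoothness of $\Psi$ but are polynomial in $1/\varepsilon$. For geodesically convex functions and a *known* metric, polynomially many queries suffice [19], and an efficient algorithm was requested in [3]. Theorem 5 shows that knowledge of the metric is essential for a polynomial bound, even when the metric is flat.

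Several ingredients are borrowed. Combining the cuts of an ellipsoid run into one inequality is the accuracy certificate of [15]. Cutting in a space of linear maps by means of their fixed points appears in [5], and nested cutting-plane methods appear in [1]. Our line search draws on bisection [14], [4], on the use of almost maximal slopes in [18], and on the averaging of truncated values in [13]. The main new step is to turn cuts of depth $r^2/2$ for an unknown nonlinear map into a cut of depth $r$.

Section 2 describes the algorithms and Section 3 analyses them. Section 4 gives examples, including the lower bound.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\partial$ for Clarke's subdifferential. Also $\partial P(x,\delta)=\operatorname{conv}\bigcup_{|y-x|\le\delta}\partial P(y)$. We use the sum rule, chain rule and mean value theorem of [2]. The letter $C$ denotes absolute constants. Normalizing the zero vector means choosing any unit vector. Arithmetic is on real numbers.

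The dilation operator is $R_\alpha(\xi)=I+(\alpha-1)\xi\xi^T$, $|\xi|=1$. Given an ellipsoid $\{z+Bq:|q|\le1\}$ in $\mathbb R^m$, $m\ge2$, and a halfspace $\{z':\langle a,z'-z\rangle\le0\}$, an *ellipsoid step* sets

$$\xi=\frac{B^Ta}{|B^Ta|},\qquad z\leftarrow z-\frac{B\xi}{m+1},\qquad B\leftarrow\frac{m}{\sqrt{m^2-1}}\,B\,R_{\sqrt{(m-1)/(m+1)}}(\xi).$$

It keeps the part of the ellipsoid in the halfspace and multiplies the volume by at most $e^{-1/(2(m+1))}$ [20], [10].

## 2. Algorithm

Both algorithms use the following recursion.

**Procedure CUT.** The data are a dimension $N$, a number $\sigma\in(0,1)$, and a *base routine* that answers each $y\in\mathbb R^N$, $|y|\le8$, with a unit vector. Put

$$p=\lceil\log_2(2/\sigma)\rceil,\qquad k=\lceil\log_2p\rceil,\qquad r_j=2^{1-2^j}. \tag{6}$$

Then $r_0=1$, $r_{j+1}=r_j^2/2$, $\sum r_j<2$ and $r_k\le\sigma$. In the Euclidean space $\mathbb R^N\times\mathbb R^{N\times N}$, of dimension $m=N+N^2$, let

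$$\Theta=\{(b,E):\ |b|\le1,\ \|E\|\le1/4\}.$$

$\mathrm{CUT}_k$ is the base routine. For $j<k$ and $r=r_j$, the vector $\mathrm{CUT}_j(y)$ is computed as follows.

STEP 0. Start with the ball of radius $3N$ about the origin, which contains $2\Theta$. Perform Step 1 exactly $\lfloor2m(m+1)\ln(120N/r)\rfloor+1$ times.

STEP 1. Let $(b,E)$ be the current center. If it is outside $2\Theta$, make an ellipsoid step with a halfspace containing $2\Theta$. Otherwise take a new index $i$ and set

$$d_i=-(I+E)^{-1}b,\qquad \ell_i=\mathrm{CUT}_{j+1}(y+rd_i),\qquad \Lambda_i(b',E')=\langle\ell_i,\,b'+(I+E')d_i\rangle .$$

The affine function $\Lambda_i$ vanishes at the center. Make an ellipsoid step with the halfspace $\{\Lambda_i\ge0\}$.

STEP 2. Find weights $\lambda_i\ge0$ with $\sum\lambda_i=1$ and

$$\max_\Theta\ \sum_i\lambda_i\Lambda_i\le r/4. \tag{7}$$

Return $\sum\lambda_i\ell_i$, normalized.

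The next procedure takes the place of a subgradient when only function values are available.

**Procedure SEP.** The data are an $L$-Lipschitz function $Q$ on $\mathbb R^n$, numbers $\varepsilon\in(0,L]$ and $\gamma\in(0,1)$, and a vector $u$ such that

$$|u|\le10,\qquad Q(u)-Q(0)>-\varepsilon/4. \tag{8}$$

Let $K$ be the least positive integer with $2^{K/n}\ge1+144KL/\varepsilon$, and put

$$J=\Big\lceil\log_{3/2}\frac{48L}{\varepsilon}\Big\rceil,\quad \theta=\frac1{12K},\quad \rho=\frac{\theta}{4\sqrt n\,J},\quad m_0=\Big\lceil\frac{8n}{\theta^2\rho^2}\ln\frac{K(J+2n)}{\gamma}\Big\rceil .$$

Start with $i=0$ and $B_0=12I$.

STEP 1. Set $(a,\tau,w)=(0,1,u)$ and $B=B_i$.

STEP 2 (line search). For $(s,z)$ in the box $[1/4,3/4]\times[-1,1]^n$ define

$$y(s,z)=a+\tau(sw+\rho Bz),\qquad \varphi(s,z)=\frac{Q(y(s,z))-Q(a)+s\tau\varepsilon/2}{\kappa},$$

where $\kappa=Q(a+\tau w)-Q(a)+\tau\varepsilon/2$. Draw $m_0$ independent uniform points $z\in[-1,1]^n$.

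- If one of them has $\varphi(1/4,z)>3/8$, replace $(a,\tau,w)$ by $(a,\ \tau/4,\ w+4\rho Bz)$ and repeat Step 2.
- Otherwise, if one has $\varphi(3/4,z)<5/8$, replace $(a,\tau,w)$ by $(y(3/4,z),\ \tau/4,\ w-4\rho Bz)$ and repeat Step 2.
- Otherwise go to Step 3.

STEP 3. Put $\psi=\min\{1,\max\{0,4\varphi-3/2\}\}$. Let $G$ be the mean of $\nabla_z\psi$ over the box, so that

$$G_l=\tfrac12\,\mathbb E\big[\psi(s,z)|_{z_l=1}-\psi(s,z)|_{z_l=-1}\big].$$

Estimate each coordinate from $m_0$ independent samples, obtaining $\hat G$. If $|\hat G|\le\rho/4$, go to Step 4. Otherwise set

$$\xi_i=\hat G/|\hat G|,\qquad \pi_i=B_i^{-T}\xi_i,\qquad B_{i+1}=B_iR_{1/2}(\xi_i),$$

and increase $i$ by one. Go to Step 1 if $i<K$, and to Step 4 if $i=K$.

STEP 4. Let $\pi$ be the sum of the vectors $\pi_i$ and $\pi^*$ the longest of them (both are zero if there are none). Return the longer of $\pi$ and $\pi+\pi^*$, normalized.

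**Algorithm A (function values only).** The data are $x^0$, $\delta>0$, $\varepsilon\in(0,L]$ and $\gamma\in(0,1)$. Put $h=\delta/32$, $\sigma=\varepsilon/(100L)$ and $N=np$, with $p$ from (6). At the current point $x$, a vector $w=(w_0,\dots,w_{p-1})\in(\mathbb R^n)^p$ defines a velocity and a curve:

$$w(\zeta)=\sum_{j<p}w_j\zeta^j,\qquad x_w(\zeta)=x+h\sum_{j<p}\frac{w_j\zeta^{j+1}}{j+1}.$$

Iteration $t=1,2,\dots$ runs $\mathrm{CUT}_0(0)$ with the following base routine at $w$.

(a) If $P(x_w(1/2))\le P(x)-\delta\varepsilon/256$, abandon the run and begin the next iteration at $x_w(1/2)$.

(b) Otherwise bisect $[0,1/2]$ repeatedly, keeping the half on which $P\circ x_w$ has the larger increment. Stop at the first interval $[\zeta,\zeta+\tau]$ with $\tau\le\sigma$.

(c) Put

$$a=x_w(\zeta),\qquad u=\frac{x_w(\zeta+\tau)-a}{\tau h},\qquad Q(y)=\frac{P(a+\tau hy)}{\tau h}.$$

Call SEP with failure probability $\gamma/(2t^2T)$, where $T$ is the bound in Lemma 1. If it returns $\ell$, answer with $(\ell,\zeta\ell,\dots,\zeta^{p-1}\ell)$, normalized.

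If a run finishes without being abandoned, stop and output $x$.

**Algorithm B (values and subgradients).** The data are $x^0$, $c>0$ and $\varepsilon\in(0,L_0R]$. Put

$$L=(1+c)L_0,\qquad h=\frac1{40M},\qquad \sigma=\frac{\varepsilon}{32MR^2L},\qquad N=n.$$

At the current point $x$, run $\mathrm{CUT}_0(0)$. The base routine at $y$ takes arbitrary subgradients $g_f,g_F$ at $x+hy$. It answers with the normalization of $g_f+cg_F$ if $F(x+hy)>0$, and of $g_f$ otherwise. The next iterate is the point with the least value of $P$ among $x$ and the points queried. Stop after $\lceil640M^2R^2\ln(2L_0R/\varepsilon)\rceil$ iterations.

## 3. Convergence of the algorithm

**LEMMA 1.** *For any base routine, $\mathrm{CUT}_0(0)$ is well defined. It calls the routine at most $T=(CN^5p)^k$ times, always with $|y|\le8$, and uses $(Np)^{O(k)}$ further operations.*

*Let $D$ be a differentiable map from the ball $|y|\le8$ to $\mathbb R^N$ such that, on this ball,*

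$$|D(0)|\le1,\qquad\|D'(y)-I\|\le\tfrac14,\qquad|D(y+z)-D(y)-D'(y)z|\le\tfrac1{64}|z|^2. \tag{9}$$

*Then at least one query $y$ and its answer $\ell$ satisfy $\langle\ell,D(y)\rangle\le\sigma$.*

Proof. In Step 1 we have $|d_i|\le4$. Hence all queries have norm at most $4\sum r_j<8$, and each $\Lambda_i$ is 5-Lipschitz.

Suppose that some point of $\Theta$ satisfies $\Lambda_i>r/8$ for all $i$. This includes the case in which no index was created. The ball of radius $r/40$ about that point lies in $2\Theta$ and in every halfspace $\{\Lambda_i\ge0\}$, so it lies in the last ellipsoid. By the number of steps taken, that ellipsoid has smaller volume than the ball, a contradiction.

Thus $\max_\Theta\min_i\Lambda_i\le r/8$. By the minimax theorem, some weights satisfy (7) with $r/8$ in place of $r/4$. Step 2 is therefore an explicit convex program to be solved to accuracy $r/8$, which takes time polynomial in $N$ and $p$ [10], [15]. Separation from $2\Theta$ needs only a norm and a Cholesky test. Each call at a level $j<k$ makes at most $CN^5p$ calls to the next level, which gives the stated counts.

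Now suppose that every base answer has $\langle\ell,D(y)\rangle>\sigma$. We show by downward induction on $j$ that every call satisfies

$$\langle\mathrm{CUT}_j(y),D(y)\rangle>r_j. \tag{10}$$

This holds for $j=k$. For $j<k$ put $r=r_j$, $b^*=D(y)/r$ and $E^*=D'(y)-I$. The vector $b^*$ may be very long, but $\|E^*\|\le1/4$. By (9) and the induction hypothesis,

$$\Lambda_i(b^*,E^*)\ge\frac1r\Big(\langle\ell_i,D(y+rd_i)\rangle-\frac{16r^2}{64}\Big)>\frac r2-\frac r4=\frac r4 .$$

For every $|b|\le1$ the pair $(b,E^*)$ lies in $\Theta$, so (7) gives $\sum\lambda_i\Lambda_i(b,E^*)\le r/4$. When we subtract, the unknown matrix $E^*$ cancels:

$$\Big\langle\sum\lambda_i\ell_i,\ b^*-b\Big\rangle>0\qquad\text{for all }|b|\le1.$$

Hence $\sum\lambda_i\ell_i\ne0$, and taking $b$ to be its normalization proves (10). For $j=0$, (10) contradicts $|D(0)|\le1$. ■

In the setting of SEP, call a vector $v$ *admissible* if $|v|\le2$ and

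$$Q(y+sv)\le Q(y)-s\varepsilon/2\qquad\text{whenever } s\ge0,\ |y|\le12,\ |y+sv|\le12.$$

**LEMMA 2.** *Under (8), SEP uses at most $(n\log(200L/\varepsilon))^C\log(2/\gamma)$ evaluations and operations. With probability at least $1-\gamma$, its output $\ell$ satisfies*

$$\langle\ell,v-u\rangle\le\varepsilon/(8L)\qquad\text{for every admissible }v.$$

Proof. *The line search is short.* Initially $\kappa/\tau>\varepsilon/4$. A replacement of the first kind multiplies $\kappa$ by $\varphi(1/4,z)$. A replacement of the second kind keeps the endpoint $a+\tau w$ and multiplies $\kappa$ by $1-\varphi(3/4,z)$. In both cases $\kappa/\tau$ grows by a factor greater than $3/2$, and $B^{-1}w$ moves by at most $\theta/J$.

Since $\|B\|\le12$, after at most $J$ replacements we have

$$|B^{-1}(w-u)|\le\theta,\qquad |w|\le11,\qquad \kappa/\tau\le12L.$$

By the choice of $J$, there are therefore fewer than $J$ replacements. It follows that $|w+\rho Bz/s|\le11$ on the box. The inequality $|a|+11\tau\le11$ is then preserved, and $|y(s,z)|\le11$ throughout. The cost bound follows from $K=O(n\log(200nL/\varepsilon))$.

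*The sampling is reliable.* We exclude two events in each of the at most $K$ rounds. The first is that Step 2 ends although a single random $z$ would cause a replacement with probability above $1/4$. It has probability at most $J(3/4)^{m_0}$. The second is $|\hat G-G|>\theta\rho/4$. By Hoeffding's inequality it has probability at most $2n\exp(-m_0\theta^2\rho^2/(8n))$. The total over all rounds is at most $\gamma$. Assume that none of these events occurs.

*One round gives an approximate cut.* Fix an admissible $v$. In round $i$ put

$$q_i=B_i^{-1}(v-u),\qquad q'=B_i^{-1}(v-w),$$

so that $|q_i-q'|\le\theta$. Moving $(s,z)$ by $\lambda(1,q'/\rho)$, with $\lambda>0$, moves $y(s,z)$ by $\lambda\tau v$. By admissibility, such a move within the box cannot increase $\varphi$, nor therefore $\psi$. Since $\psi$ is Lipschitz,

$$\rho\,\partial_s\psi+\langle\nabla_z\psi,q'\rangle\le0\quad\text{almost everywhere in the box.}$$

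We have $\psi=0$ on at least three quarters of the face $s=1/4$, and $\psi=1$ on at least three quarters of the face $s=3/4$. So the mean of $\partial_s\psi$ is at least $2(3/4-1/4)=1$. Averaging gives

$$\langle G,q'\rangle\le-\rho. \tag{11}$$

If $|\hat G|\le\rho/4$, then $|G|\le(1+\theta)\rho/4$, and (11) yields

$$|q_i|\ge\frac4{1+\theta}-\theta>3. \tag{12}$$

Otherwise $|\hat G-G|\le\theta|\hat G|$, and (11) yields

$$s_i:=\langle\xi_i,q_i\rangle=\langle\pi_i,v-u\rangle\le\theta|q'|+\theta\le\theta(|q_i|+2). \tag{13}$$

*Dilation makes the cut accurate.* Let $S=\sum|s_i|$, summed over the dilations performed. We have $|q_0|\le1$ and $q_{i+1}=q_i+s_i\xi_i$, so $|q_i|\le1+S$ for all $i$. By (13), the positive numbers among the $s_i$ have sum $S_+\le(3+S)/12$.

The vector $\bar\pi$ chosen in Step 4 is a combination of the $\pi_i$ with coefficients 1 or 2. Hence

$$\langle\bar\pi,v-u\rangle\le2S_+-(S-S_+)\le\tfrac34(1-S). \tag{14}$$

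If the procedure stopped early, (12) gives $S>2$. Then (14) is negative and the claim holds.

Otherwise $\|B_K^{-1}\|\ge(\det B_K^{-1})^{1/n}=2^{K/n}/12$. Since $B_{i+1}^{-1}=B_i^{-1}+\xi_i\pi_i^T$, we obtain

$$|\bar\pi|\ge\frac{|\pi^*|}{2}\ge\frac{2^{K/n}-1}{24K}\ge\frac{6L}{\varepsilon}.$$

Dividing (14) by $|\bar\pi|$ proves the claim. ■

We now apply Lemma 1 to the Picard map of an unknown descent field.

**THEOREM 3.** *Let $P$ be any $L$-Lipschitz function on $\mathbb R^n$ with $P(x^0)-\inf P\le\Delta$. Let $0<\varepsilon\le L$ and $p=\lceil\log_2(200L/\varepsilon)\rceil$. Then:*

i) *If iteration $t$ of Algorithm A starts at $x$ with $\mu(x,\delta)>\varepsilon$, it decreases $P$ by at least $\delta\varepsilon/256$ with probability at least $1-\gamma/(2t^2)$.*

ii) *The algorithm stops after at most*

$$\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)(np)^{C\log p}\,\log\frac{2+\Delta/(\delta\varepsilon)}{\gamma}$$

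*evaluations and operations. Its output satisfies $P(x)\le P(x^0)$ and, with probability at least $1-\gamma$, $\mu(x,\delta)\le\varepsilon$.*

Proof. For real $|w|\le8$ and $\zeta\in[0,1/2]$, the Cauchy–Schwarz inequality gives $|w(\zeta)|\le10$ and $|w'(\zeta)|\le14$. In step (c) we therefore have

$$|a-x|\le5h,\qquad |u|\le10,\qquad |u-w(\zeta)|\le7\sigma. \tag{15}$$

If test (a) fails, the mean slope of $P\circ x_w$ on $[0,1/2]$ exceeds $-h\varepsilon/4$. Bisection does not decrease the mean slope, so (8) holds whenever SEP is called.

Suppose that $\mu(x,\delta)>\varepsilon$. Choose $V\in\mathcal A(x,\delta)$ with $\langle g,V(y)\rangle\le-\varepsilon$ for all $y$ and $g$ in (2). For complex $|w|<16$ and $|\zeta|\le1$,

$$|x_w(\zeta)-x|\le h|w|\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}<\delta.$$

Let $\Phi(w)$ be the vector of the first $p$ Taylor coefficients of $\zeta\mapsto V(x_w(\zeta))$. The map $\Phi$ is holomorphic on $|w|<16$ and real at real points. Parseval's identity gives $|\Phi|\le1$.

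For real $|w|\le8$, Cauchy's estimates on discs of radius 8 give

$$\|\Phi'(w)\|\le1/8,\qquad|\Phi''(w)[z,z]|\le|z|^2/32.$$

Thus $D(w)=w-\Phi(w)$ satisfies (9). Every Taylor coefficient has norm at most one, so

$$|V(x_w(\zeta))-\Phi(w)(\zeta)|\le2^{1-p}\le\sigma\qquad(0\le\zeta\le1/2). \tag{16}$$

Consider a call of SEP for which the conclusion of Lemma 2 holds. The points $a+\tau hy$ with $|y|\le12$ lie within $\delta/2$ of $x$, where $\|V'\|\le2/\delta$. At these points $V$ differs from $V(a)$ by at most $24\tau h/\delta\le\sigma$.

Put $v=V(a)+\varepsilon\ell/(4L)$. Every subgradient $g$ of $P$ at these points satisfies

$$\langle g,v\rangle\le-\varepsilon+L\sigma+\varepsilon/4\le-\varepsilon/2.$$

By the mean value theorem, $v$ is admissible. Lemma 2 now gives $\langle\ell,u-V(a)\rangle\ge\varepsilon/(8L)=12.5\,\sigma$. Together with (15) and (16), this yields

$$\big\langle(\ell,\zeta\ell,\dots,\zeta^{p-1}\ell),D(w)\big\rangle=\langle\ell,\,w(\zeta)-\Phi(w)(\zeta)\rangle\ge4.5\,\sigma.$$

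The vector $(\ell,\zeta\ell,\dots,\zeta^{p-1}\ell)$ has norm less than 2. So the answer of the base routine has scalar product greater than $\sigma$ with $D(w)$.

By Lemma 1 this cannot happen at every query of a completed run. Hence either test (a) succeeds, or one of at most $T$ calls of SEP fails. This proves i).

There are at most $1+256\Delta/(\delta\varepsilon)$ iterations, and $\sum_t\gamma/(2t^2)<\gamma$. Part ii) follows from the cost bounds of Lemmas 1 and 2. ■

**THEOREM 4.** *Let $x^0$ be feasible, let $\{f\le f(x^0)\}$ lie within distance $R$ of $x^0$, and let $f,F$ be $L_0$-Lipschitz on $X$. Assume (3) and (4), with $M\ge1/R$. Let $0<\varepsilon\le L_0R$ and*

$$p=\lceil\log_2(64(1+c)L_0MR^2/\varepsilon)\rceil.$$

*Algorithm B uses at most $M^2R^2(np)^{C\log p}$ evaluations and operations. Its output satisfies*

$$P(x)\le\min P+\varepsilon,\qquad f(x)\le f^*+\varepsilon,\qquad F(x)\le L_0R/c,$$

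*where $f^*$ is the optimal value of (1). In particular, $c=L_0R/\varepsilon$ gives $F(x)\le\varepsilon$.*

Proof. Every element of $\partial P(x)$, and every vector formed by the base routine at $x$, has the form $g=g_f+csg_F$ with $s\in[0,1]$ and $sF(x)=F(x)_+$. Since $F(y)_+\ge sF(y)$, condition (3) gives

$$P(y)-P(x)\ge\langle g,\eta(y,x)\rangle,\qquad|g|\le L. \tag{17}$$

The set $\Omega=\{P\le P(x^0)\}$ lies within distance $R$ of $x^0$. It contains all iterates and a minimizer $x^*$ of $P$. By (4),

$$|\eta(y,x)|\le|y-x|+\tfrac M2|y-x|^2,$$

so $|\eta|\le W:=4MR^2$ on $\Omega\times\Omega$.

Let $x$ be an iterate and $e=P(x)-P(x^*)$. Let $\hat x$ minimize $P(y)+e|y-x|/(2W)$ over $|y-x|\le h/2$. Then $\hat x\in\Omega$. If $\hat x$ is on the boundary of this ball, then $P(\hat x)\le P(x)-eh/(4W)$. If it is interior, some $g\in\partial P(\hat x)$ has $|g|\le e/(2W)$, and (17) gives $P(\hat x)-P(x^*)\le e/2$. In both cases

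$$P(\hat x)-P(x^*)\le(1-\beta)e,\qquad\beta=\frac h{4W}=\frac1{640M^2R^2}. \tag{18}$$

For $|y|\le8$ the point $x+hy$ lies in $X$. Define $D(y)=-\eta(\hat x,x+hy)/h$. By (4),

$$|D(0)|\le\tfrac12+\tfrac18Mh\le1,\qquad\|D'(y)-I\|\le8.5\,Mh\le\tfrac14,$$

and $D'$ is Lipschitz with constant $Mh=1/40$. Thus (9) holds.

If a query has $P(x+hy)>P(\hat x)+\sigma hL$, then (17) gives $\langle g,D(y)\rangle>\sigma L$, so its answer has scalar product greater than $\sigma$ with $D(y)$. By Lemma 1, some query must therefore satisfy

$$P(x+hy)\le P(\hat x)+\sigma hL=P(\hat x)+\beta\varepsilon/2.$$

By (18), the next gap is at most $(1-\beta)e+\beta\varepsilon/2$. The first gap is at most $L_0R$, so the last is at most $\varepsilon$.

Finally, $f\le P$ and $\min P\le f^*$, while $cF(x)_+\le f(x^0)-f(x)\le L_0R$ on $\Omega$. The cost bound follows from Lemma 1. ■

## 4. Examples

**Example 1: a circle.** Let $n=2$, $f(x)=x_1$, $F(x)=\big||x|-1\big|$ and $0<\delta<1$. The feasible point $x=(0,1)$ is far from both stationary points of (1).

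The points $y_\pm=(\pm\sin\delta,\cos\delta)$ lie within $\delta$ of $x$, and $\partial P(y_\pm)=(1,0)+[-c,c]\,y_\pm$. For $s\in[0,c]$, the average of $(1,0)-sy_+$ and $(1,0)+sy_-$ is $(1-s\sin\delta,\,0)$. Hence $0\in\partial P(x,\delta)$ as soon as $c\sin\delta\ge1$, and Goldstein's test accepts $x$.

In contrast, the field $V(y)=(-y_2,y_1)/(1+\delta)$ gives $\mu(x,\delta)\ge(1-\delta)/(1+\delta)$ for every $c$.

**Example 2: analytic equality constraints.** Let $f$ and $F=|H|$ be Lipschitz, with $f$ bounded below, and let $x^0$ be feasible. Theorem 3 applies with $\Delta=f(x^0)-\inf f$ for every $c$, and its output $x$ has $|H(x)|\le\Delta/c$.

Suppose that the map $H$ is analytic with surjective derivative on the $\delta$-ball about $x$. Suppose also that the orthogonal projector $\Pi(y)$ onto $\ker H'(y)$ extends holomorphically to the complex $\delta$-ball with norm at most 2. This restriction on $\delta$ does not involve $c$. Then $\mu(x,\delta)\le\varepsilon$ implies

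$$d:=\operatorname{dist}\big(0,\ \operatorname{conv}\{\Pi(y)g:\ |y-x|<\delta,\ g\in\partial f(y)\}\big)\le2\varepsilon.$$

Indeed, if $d>0$, some unit vector $u$ has scalar product at least $d$ with every element of this hull. Since $\partial P(y)\subset\partial f(y)+\operatorname{range}H'(y)^T$, the field $V=-\Pi u/2$ gives $\mu(x,\delta)\ge d/2$.

Thus values of $P$ alone give approximate stationarity along the constraints. The penalty coefficient enters the cost only through $p$.

**Example 3: nested ravines.** Call an oracle *local* if its answer at $x$ is determined by the function on an arbitrarily small neighbourhood of $x$. It may, for instance, return the value and the whole subdifferential.

**THEOREM 5.** *There are absolute constants $C$ and $M_0$ with the following property. Let $1\le k\le n$ and $\log_2(1/\varepsilon)\ge Cn^26^k$. For every randomized algorithm making fewer than $\lfloor n/k\rfloor^k$ calls to a local oracle, there is a function $f$ on which it outputs a point with $f\le\min f+\varepsilon$ with probability at most $1/4$.*

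*The function $f$ is a convex function of $\Psi(x)$, where $\Psi$ is a smooth diffeomorphism and the derivatives of $\Psi(x)-x$ of orders $0$ to $3$ have norm at most $1/8$. With $F\equiv-1$ and $x^0=0$, it satisfies the assumptions of Theorem 4 with $L_0=2$, $R=4$ and $M=M_0$.*

Proof. *Construction.* Put $T=\lfloor n/k\rfloor^k\le2^n$ and $\nu=2^{-C_0n}$, where $C_0$ is a large absolute constant. In particular, $16Tn\nu\le1$.

Divide $1,\dots,n$ into $k$ consecutive blocks, each with at least $\lfloor n/k\rfloor$ indices. Define scales by $s_k=\nu$ and $s_{j-1}=s_j^6$, and write $s(l)=s_j$ when $l$ is in block $j$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and has compact support in $(-1,1)$. Let $\chi(y)=\prod_i\chi_0(y_i)$. With independent coefficients $\omega_{l,z}$, uniform on $[-1,1]$, set

$$\Psi_l(x)=x_l-s(l)^4\sum_{z\in\mathbb Z^n,\ |s(l)z|\le3/2}\omega_{l,z}\,\chi\big(x/s(l)-z\big).$$

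At most $2^n$ terms are active at any point. Hence the derivatives of $\Psi(x)-x$ of orders 0 to 3 have norm at most $Cn^22^n\nu\le1/8$. So $\Psi$ is a diffeomorphism of $\mathbb R^n$, and it is the identity for $|x|\ge7/4$.

With $t=s_1^5$, define

$$f(x)=\max\Big\{\max_{l\le n}t^{2l}|\Psi_l(x)|,\ \ |\Psi(x)|-3\Big\}.$$

This is a convex function of $\Psi(x)$. It is 2-Lipschitz, its minimum is 0, and $\{f\le f(0)\}$ lies in the ball of radius 4. The derivative bounds show that the kernel (5) satisfies (4) with an absolute constant $M_0$.

Say that $x$ *passes* index $l$ if $|\Psi_l(x)|\le s(l)^5$, and that it *reaches* $l$ if it passes all smaller indices. A point that fails some index has $f(x)>t^{2n+1}\ge\varepsilon$, provided $C$ is large enough. A successful output must therefore pass every index.

*A stronger oracle.* At a query $x$, go through $l=1,2,\dots$ and reveal the coefficients $\omega_{l,z}$ with $\|x/s(l)-z\|_\infty<1$. Stop after the first index that $x$ fails.

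This information determines $f$ near $x$. That is clear if $|x|>2$ or if $x$ passes every index. If $|x|\le2$ and the first failure is at $l$, then

$$t^{2l}|\Psi_l(x)|>t^{2l+1}>3t^{2l+2}.$$

So neither the later terms nor the term $|\Psi|-3$ is active near $x$.

Fix the random choices of the algorithm and count its output as a last query. There are then at most $T$ queries. Call a query *fresh at $l$* if it reaches $l$ and no earlier query reaching $l$ lies within distance $2\sqrt n\,s(l)$ of it.

Let $x$ be fresh at $l$, with $|x|\le1$. A lattice point $z$ nearest to $x/s(l)$ occurs in the sum defining $\Psi_l$, and $\chi(x/s(l)-z)=1$. Its coefficient has not been revealed before, so it is still uniform and independent of the others. The conditional probability that $|\Psi_l(x)|\le2s(l)^5$ is thus at most $2s(l)\le2\nu$. With probability at least $1-2Tn\nu\ge3/4$, it follows that

$$|\Psi_l(x)|>2s(l)^5\quad\text{for all }l\text{ and all queries }x\text{ that are fresh at }l\text{ and have }|x|\le1. \tag{19}$$

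*Counting.* Assume (19), and suppose that the output passes every index. Its norm is then at most $1/8+\sqrt n\,\nu\le1/4$.

From any query that reaches $l$ we can move back through earlier queries reaching $l$, by steps of length at most $2\sqrt n\,s(l)$, until we meet one that is fresh at $l$. That query lies within $2T\sqrt n\,s(l)$ of the starting one.

Build a tree whose root is the output. Its children are one such fresh query for each index of block $k$. A node chosen for block $j>1$ reaches every index of block $j-1$, and we choose its children for that block in the same way. All nodes lie within $4T\sqrt n\,\nu\le1/4$ of the root, so (19) applies to them.

Let $x$ and $x'$ be siblings chosen for indices $l<l'$ of block $j$. Then $|\Psi_l(x)|>2s_j^5$ by (19), whereas $x'$ passes $l$. Since $\Psi_l$ is 2-Lipschitz, $|x-x'|>s_j^5/2$. If $j>1$, the descendants of either node lie within

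$$\sum_{i<j}2T\sqrt n\,s_i\le4T\sqrt n\,s_j^6\le s_j^5/4$$

of it. The subtrees of different siblings therefore have no query in common.

So the tree has at least $T$ distinct leaves. Each leaf fails an index, and so differs from the root. This gives more than $T$ queries, a contradiction.

The success probability, averaged over $\omega$, is thus at most $1/4$. Some fixed choice of $\omega$ proves the theorem. ■

Now let $\log_2(1/\varepsilon)=n^a$ with fixed $a>2$. For large $n$, take $k=\lfloor\log_6(n^{a-2}/C)\rfloor$. Theorem 5 then requires $n^{\Omega(\log n)}$ oracle calls, and Theorem 4 uses $n^{O(\log n)}$ calls and operations. On the class of Theorem 4 with $L_0=2$, $R=4$ and $M=M_0$, the complexity at this accuracy is therefore $n^{\Theta(\log n)}$.

The maps $\Psi$ in Theorem 5 are not analytic. We do not know whether the cost per step in Theorem 3 can be made polynomial.
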